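# The Price of Dynamic Watermarking: A Sharp Power Threshold for Worst-Case Bounded Noise in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic watermarking exposes malicious sensors by adding a private excitation to the control input. For non-Gaussian process noise, Satchidanandan and Kumar use an excitation as powerful as the noise. They suggest that the resulting factor $\sqrt2$ in the size of the disturbance is the price of security. We determine a sense in which this factor is optimal.

We consider perfectly observed linear plants with $n$ states, an input matrix of rank $n$, and i.i.d. zero-mean noise with a known law, unit power and norm at most 2. Let $\varepsilon\le1$ be the watermark power and $D<4$ the distortion power to be detected. If $\varepsilon+D/4>1$, the detection delay is bounded independently of the dimension and the noise law. If $\varepsilon+D/4<1$, some noise law forces a delay exponential in $n$, for every adaptive watermark and every test.

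We also give a defense of arbitrarily small power. Together, our bounds show that the worst-case delay grows with $n$ at exponential rate $\frac14\log(1/\varepsilon)+O(1)$, for fixed $D$. For scalar plants, as $\varepsilon\to0$, the worst-case delay lies between the orders $\varepsilon^{-13/12}$ and $\varepsilon^{-5/4}$.

## I. Introduction

Power grids, vehicles and industrial plants are controlled through sensors that an adversary may capture. Dynamic watermarking [1] protects such a system even when every sensor is malicious. The actuators add a secret signal to their inputs and check that it appears in the reported measurements. This signal disturbs the plant whether or not an attack takes place, so an operator needs to know how weak it can be.

For Gaussian noise, Satchidanandan and Kumar [1] show that any positive watermark power confines undetected sensors to a distortion of zero power. For non-Gaussian noise, their Theorem 7 gives the same guarantee for scalar plants, using a watermark distributed exactly as the noise. This doubles the power of the disturbance. The remark after that theorem suggests that the factor $\sqrt2$ in standard deviation is the price of protection.

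We ask whether another watermark, with other tests, can lower this price. The answer depends on how long one can wait. Consider a perfectly observed plant with $n$ states and an input matrix of rank $n$. The noise is i.i.d., with a known law, zero mean, unit power and norm at most 2. Let $T_n(\varepsilon,D)$ be the time needed, under the worst such law, to detect all attacks of distortion power at least $D\in(0,4)$ with a watermark of power $\varepsilon\in(0,1]$. For fixed error probabilities, we prove the following.

1. If $\varepsilon+D/4>1$, then $T_n$ is bounded independently of $n$ (Theorem 1).
2. If $\varepsilon+D/4<1$, then $T_n\ge\big((1-D/4)/\varepsilon\big)^{n/4-o(n)}$ (Theorem 2).
3. In all cases, $T_n\le C\varepsilon^{-1}D^{-2}(392/\varepsilon)^{n/4}$ (Theorem 3).
4. For fixed $n$ and $D$ and small $\varepsilon$, $T_n$ is at least of order $\varepsilon^{-1-n^2/(4n+8)}$ (Theorem 4).

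The first two results show that the power $\varepsilon=1$ used in [1] is a sharp threshold. At that power, every fixed distortion is detected in a time independent of the size of the plant. At any smaller power, there is a noise law under which a fixed distortion stays hidden for exponentially long. The third result shows that the power of $\varepsilon$ in the second is correct to leading order in $n$. The laws in the lower bounds depend on $n$, $\varepsilon$ and $D$.

Section II reviews related work, and Section III sets up the problem. Section IV describes the attack behind both lower bounds. Sections V–VIII prove the four theorems in order, and Section IX lists what remains open.

## II. Prior Work

Mo and Sinopoli [2] introduced private excitation as a defense against replay attacks. The guarantee against arbitrary sensor attacks is due to [1]. Its authors later gave conditions on the watermark's statistics under which the asymptotic guarantee holds for arbitrary noise laws [3].

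Hespanhol et al. treat partially observed plants under a specified family of attacks [4], and give finite-sample tests for bounded noise [5]. Olfat et al. [6] allow an uncertain noise covariance. Naha et al. [7] optimize detection delay against control cost for Gaussian plants under a specified attack model. We know of no earlier lower bound for non-Gaussian noise that relates watermark power to delay and covers all watermarks and all tests.

The idea behind our threshold comes from communication under jamming. Csiszár and Narayan [8] showed that deterministic codes achieve a positive rate on the Gaussian arbitrarily varying channel exactly when the transmitter has more power than the jammer. A jammer of equal power can send a second codeword. Here the process noise plays the transmitter, the actuators play the jammer, and the malicious sensors decode. The matched watermark of [1] is the second codeword. Our random code is analyzed in the spirit of [8].

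The sensors must also avoid decoding wrongly when the watermark is occasionally large. Related requirements appear in authentication over adversarial channels [9] and in algebraic manipulation detection codes [10].

The defense in Section VII takes the better of two strategies, as in the square-root bound for authentication codes [11]. Its test combines quadratic and logarithmic scores of the kind surveyed in [12]. Section VIII adapts the Sidon sets of Erdős and Turán [13].

## III. Problem Formulation

The plant is
$$x[t]=Ax[t-1]+Bu[t-1]+w[t],\qquad x[t]\in\mathbb R^n,$$
where $B$ has rank $n$. The noise is i.i.d. with a law $P$ known to all parties. We take $P$ from the class $\mathcal P_n$ of laws satisfying
$$Ew=0,\qquad E|w|^2=1,\qquad |w|\le2 .$$

The sensors observe $x[t]$ and report $z[t]$. The initial state $x[0]=z[0]$ is known. The actuators apply a public control law $g_{t-1}(z^{t-1})$ plus a private excitation, which they share among themselves. Let $e[t]$ be $B$ times the excitation applied at time $t-1$. By the rank assumption, $e[t]$ can be any vector. Put
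$$
\begin{aligned}
y[t]&:=x[t]-Ax[t-1]-Bg_{t-1}(z^{t-1})=w[t]+e[t],\\
r[t]&:=z[t]-Az[t-1]-Bg_{t-1}(z^{t-1}).
\end{aligned}
$$
Observing $x$ is equivalent to observing $y$, and reporting $z$ is equivalent to reporting $r$. The difference $v[t]:=r[t]-y[t]$ is the additive distortion defined in [1].

An *attack* chooses $r[t]$ as a measurable function of $y[1],\dots,y[t]$ and the sensors' own randomness. Honest sensors report $r=y$.

A *defense of length $T$ and power $\varepsilon$* chooses $e[t]$ as a measurable function of a private random seed and the past reports. For every seed and every sequence of reports, it must satisfy
$$\sum_{t=1}^T|e[t]|^2\le\varepsilon T.\tag{1}$$
It then decides from the seed and the reports whether to raise an alarm. The seed, the noise and the sensors' randomness are independent.

Throughout, $0<\varepsilon\le1$, $0<D<4$ and $0<\alpha\le1/4$.

**Definition.** A defense is *$D$-reliable* if honest sensors cause an alarm with probability at most $\alpha$, and every attack satisfies
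$$\Pr\Big(\text{no alarm and }\sum_{t=1}^T|v[t]|^2\ge DT\Big)\le\alpha .\tag{2}$$
The *delay* $T(P,\varepsilon,D)$ is the least length of a $D$-reliable defense of power $\varepsilon$. The worst-case delay is
$$T_n(\varepsilon,D):=\sup_{P\in\mathcal P_n}T(P,\varepsilon,D).$$

Two conventions apply to the defenses that we construct.

First, their excitation is drawn in advance. If it violates (1), it is replaced by zero and the alarm is raised. This can only shrink the event in (2). We therefore analyze the unmodified excitation and count a violation of (1) as a false alarm.

Second, their first test checks a bound on $|r[t]|$ that $y[t]$ always satisfies. In proving (2), we may assume that the attack obeys this bound. Otherwise, let it become truthful at the step where it would first violate the bound. This can only enlarge the event in (2).

For these defenses, $\mathcal G_t$ denotes the $\sigma$-field generated by $y[t]$, the sensors' randomness, and all noise and excitation variables of times before $t$. Both $r[t]$ and $v[t]$ are $\mathcal G_t$-measurable. Further notation, and the concentration inequalities (H) and (C), appear in the Addendum.

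## IV. Decoding the Noise: An Attack on Weak Watermarks

Suppose that the noise takes finitely many well-separated values. When $e[t]$ is small, the sensors can identify $w[t]$ from $y[t]$. They can then substitute another noise value and leave the watermark intact. When $y[t]$ is far from every noise value, they tell the truth. They risk exposure only if the watermark carries one noise value close to another.

Section VIII needs this idea for groups of values, so we state it in that form. Let $P$ be uniform on a finite set $\mathcal C$ that is partitioned into *clusters*. Suppose that the clusters are matched in pairs $Q,Q'$, with
$$Q'=Q+s_Q,\qquad s_{Q'}=-s_Q,\qquad |s_Q|^2\ge\Delta .$$
Fix $\rho>0$. Call $(w,e)$ *confusing* if $w+e$ is within distance $\rho$ of a point of $\mathcal C$ outside the cluster of $w$. Let $\beta(e)$ be the probability, over $w\sim P$, that $(w,e)$ is confusing.

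**Lemma 1.** *Suppose that $\beta(e)\le\delta+\eta|e|^2$ for all $e\in\mathbb R^n$, where $\delta,\eta\ge0$, and that $D\le\Delta(1-\varepsilon/\rho^2)$. Then*
$$T(P,\varepsilon,D)\ge\frac1{2(\delta+\eta\varepsilon)} .$$

*Proof.* Fix a $D$-reliable defense of length $T$ and power $\varepsilon$. The attack reports $y[t]+s_Q$ if exactly one cluster $Q$ lies within distance $\rho$ of $y[t]$. Otherwise it reports $y[t]$.

Compare this attack with an oracle that knows the cluster $Q$ of $w[t]$. The oracle reports $y[t]+s_Q$ if $\operatorname{dist}(y[t],Q)\le\rho$, and reports $y[t]$ otherwise. For $w\in Q$ and any $e$,
$$\operatorname{dist}(w+e,Q)=\operatorname{dist}(w+s_Q+e,Q').$$
Thus, for fixed $e$, the oracle's map $w\mapsto r-e$ either exchanges $w$ and $w+s_Q$ or fixes both. It is a permutation of $\mathcal C$.

Given the seed and the past, $e[t]$ is fixed and $w[t]$ is uniform. Hence $r[t]-e[t]$ is also uniform. The seed and the oracle's reports therefore have exactly their honest joint law, and the oracle avoids an alarm with probability at least $1-\alpha$.

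Whenever $|e[t]|\le\rho$, the oracle has $|v[t]|^2\ge\Delta$. By (1), at most $\varepsilon T/\rho^2$ steps have $|e[t]|>\rho$. The oracle's total distortion is therefore always at least $DT$.

Run the attack and the oracle with the same seed and noise. They agree throughout unless the oracle's run contains a confusing pair. This has probability at most
$$E\sum_t\beta(e[t])\le T(\delta+\eta\varepsilon).$$
Now (2) gives $\alpha\ge1-\alpha-T(\delta+\eta\varepsilon)$, and the claim follows from $\alpha\le1/4$. ∎

The attack is deterministic and memoryless. It needs no knowledge of how the watermark is generated or tested.

**Example.** Suppose that at each step one of the $n$ coordinates, chosen uniformly, receives an impulse $\pm1$ with a random sign. This noise has covariance $I/n$. Use singleton clusters and pair $w$ with $-w$, so that $\Delta=4$.

Let $\varepsilon+D/4<1$ and $\rho^2=\varepsilon/(1-D/4)$. If $|w+e-w'|\le\rho$ for a noise value $w'\ne w$, then $\langle w,e\rangle\le-(1-\rho)$, because $\langle w,w'\rangle\le0$. This holds for at most $|e|^2/(1-\rho)^2$ of the $2n$ values of $w$. Lemma 1 gives a delay of at least $n(1-\rho)^2/\varepsilon$. Even simple impulsive noise thus rules out a delay independent of the dimension.

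## V. The Price of Active Defense: Above the Threshold

We first put the matched watermark of [1] in finite-time form. Suppose that $\gamma:=\varepsilon+D/4-1>0$, and let
$$T_1=\lfloor(\varepsilon-\gamma/2)T\rfloor,\qquad T_2=T-T_1,\qquad\kappa=\gamma/8 .$$
The actuators draw $e[t]$ independently from $P$ for $t\le T_1$, and set $e[t]=0$ afterwards. They raise the alarm if any of the following tests fails.

1) **Actuator Test 1:** $|r[t]|\le4$ for all $t$.

2) **Actuator Test 2:** $\sum_{t\le T_1}|r[t]-2e[t]|^2\le2T_1+\kappa T$.

3) **Actuator Test 3:** $\sum_{t>T_1}|r[t]|^2\le T_2+\kappa T$.

**Theorem 1.** *Suppose that $\gamma=\varepsilon+D/4-1>0$. For every $n$ and every $P\in\mathcal P_n$, this defense is $D$-reliable whenever $T\ge C\gamma^{-2}\log(1/\alpha)$.*

*Proof.* For $t\le T_1$, honest sensors give $r-2e=w-e$, and $E|w-e|^2=2$. By (H), each of (1), Test 2 and Test 3 fails under honest reporting with probability at most $\exp(-c\gamma^2T)$.

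Under an attack, for $t\le T_1$,
$$|r-2e|^2=|w-e|^2+2\langle v,w-e\rangle+|v|^2 .$$
Since $w[t]$ and $e[t]$ are exchangeable and independent of the past, $E[w[t]-e[t]\mid\mathcal G_t]=0$. The middle terms are therefore bounded martingale differences. By (H), except with probability $3\exp(-c\gamma^2T)$,
$$\sum_{t\le T_1}2\langle v,w-e\rangle\ge-\kappa T,\qquad \sum_{t\le T_1}|w-e|^2\ge2T_1-\kappa T,\qquad \sum_{t>T_1}|w|^2\le T_2+\kappa T .$$

Suppose that these inequalities hold and the tests pass. Then $\sum_{t\le T_1}|v|^2\le3\kappa T$. For $t>T_1$ we have $|v|^2\le2|r|^2+2|w|^2$, so these steps contribute at most $4T_2+4\kappa T$. Since $T_2\le(D/4-\gamma/2)T+1$,
$$\sum_t|v[t]|^2\le DT-2\gamma T+4+\tfrac78\gamma T .$$
This is less than $DT$ once $\gamma T\ge4$. Taking $C$ large completes the proof. ∎

## VI. The Price of Active Defense: Below the Threshold

We now construct noise for which every excitation, large or small, is exponentially unlikely to confuse the sensors.

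**Lemma 2.** *Let $n\ge2$ and $0<\rho<1$. There is a finite set $\mathcal C=-\mathcal C$ on the unit sphere such that, with singleton clusters,*
$$\beta(e)\le Cn\log(n/\rho)\,\rho^{(n-1)/2}\qquad\text{for all }e\in\mathbb R^n .$$

*Proof.* If $a$ is uniform on the unit sphere, then for all $z\in\mathbb R^n$ and $s>0$,
$$\Pr(|a-z|\le s)\le s^{n-1}.\tag{3}$$
Indeed, the cap in question lies on the boundary of the intersection of the unit ball with the ball of radius $s$ about $z$. Surface area is monotone under inclusion of convex bodies, which gives (3).

Set $s=\rho(1+1/n)$, $p=s^{n-1}$ and $N=\lceil\rho^{-(n-1)/2}\rceil$. Then $p\le3\rho^{n-1}$ and $N^2p\le12$. Draw $a_1,\dots,a_N$ independently and uniformly from the sphere, and let $\mathcal C=\{\pm a_i\}$. These $2N$ points are almost surely distinct.

If $|e|>3$, then $\beta(e)=0$. The ball of radius 3 has a $(\rho/n)$-net $\mathcal N$ with at most $(7n/\rho)^n$ points. Fix $e\in\mathcal N$. Let $F_i$ be the event that
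$$|\sigma a_i+e-a'|\le s$$
for some sign $\sigma$ and some $a'\in\{-\sigma a_i\}\cup\{\pm a_j:j<i\}$.

The event $F_i$ depends only on $a_1,\dots,a_i$. By (3), its conditional probability given $a_1,\dots,a_{i-1}$ is at most $2p+4(i-1)p\le4Np$. For an integer $m\ge400$, the probability that at least $m$ of these events occur is thus at most
$$\binom Nm(4Np)^m\le\frac{48^m}{m!}\le\exp(-m).$$
Define $F_i'$ in the same way with $j>i$. Revealing the points in reverse order gives the same bound for these events.

Take $m=400+\lceil n\log(7n/\rho)\rceil$, so that $2|\mathcal N|\exp(-m)<1$. There is then a choice of points such that, for every $e\in\mathcal N$, at most $2m$ indices satisfy $F_i$ or $F_i'$.

If $|e|\le3$ and $(\sigma a_i,e)$ is confusing, then $F_i$ or $F_i'$ holds at the nearest point of the net. Hence $\beta(e)\le2m/N$, as required. ∎

**Theorem 2.** *Suppose that $\varepsilon+D/4<1$, and put $\theta=\varepsilon/(1-D/4)<1$. For every $n\ge2$, there is a law $P\in\mathcal P_n$ with*
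$$T(P,\varepsilon,D)\ge\frac{c\,\theta^{-(n-1)/4}}{n\log(n/\theta)} .$$

*Proof.* Apply Lemma 2 with $\rho=\sqrt\theta$, and let $P$ be uniform on $\mathcal C$. Pair each point with its negative. Then $\Delta=4$ and $D=\Delta(1-\varepsilon/\rho^2)$. Lemma 1 applies with $\eta=0$. ∎

**Remark.** The lower bound does not depend on the noise having atoms. Replace $w$ by $w+\zeta$, where $\zeta$ is independent, has a smooth density, and satisfies $|\zeta|\le\zeta_0$. A reliable defense of power $\varepsilon$ for this smooth noise yields one of power $(\sqrt\varepsilon+\zeta_0)^2$ for $w$, since the actuators can add $\zeta$ themselves. For small $\zeta_0$ this power is still below the threshold. Choosing $w$ by Theorem 2 for that power makes the delay exponential for the smooth noise as well.

## VII. The Price of Active Defense: Watermarks of Arbitrarily Small Power

One could save power by applying the matched watermark only at rare, secret times. The sensors may, however, recognize those times and be truthful during them. To prevent this, every ordinary observation must also be plausible as a rare one. The next lemma arranges this for any noise law in our class.

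Let $\rho=\sqrt{\varepsilon/2}$, and define
$$m=\max_z\Pr(|w-z|\le\rho),\qquad K=\min\Big\{\frac{2^n}m,\ m\Big(\frac7\rho\Big)^n\Big\}.$$
The maximum is attained at some $z_0$ with $|z_0|\le2$. This follows from upper semicontinuity and projection onto the ball of radius 2. Bounding the minimum by the geometric mean eliminates $m$:
$$K\le(14/\rho)^{n/2}=(392/\varepsilon)^{n/4}.\tag{4}$$

**Lemma 3.** *Let $w,w'\sim P\in\mathcal P_n$, and let $d$ be uniform on the ball of radius $\rho$ about the origin, all independent. There is an independent random vector $\xi$, with $|\xi|\le7$, such that the densities $f$ of $w+d$ and $h$ of $w+w'+\xi$ satisfy $f\le Kh$. In particular, $K\ge1$.*

*Proof.* Let $V$ be the volume of a ball of radius $\rho$.

First take $\xi$ uniform on the ball of radius $2\rho$ about $-z_0$. At any point $a$ with $|a|\le\rho$, the density of $w'+\xi$ is
$$\frac{\Pr(|a-w'+z_0|\le2\rho)}{2^nV}\ge\frac m{2^nV}.$$
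It therefore dominates $m2^{-n}$ times the density of $d$. Convolving with $P$ gives $f\le(2^n/m)h$.

Alternatively, take $\xi$ uniform on the ball of radius 7 about the origin. The density $f$ is at most $m/V$ and vanishes outside the ball of radius 3. On that ball, $h=(\rho/7)^n/V$, because $|w+w'|\le4$. Hence $f\le m(7/\rho)^nh$.

The better of the two choices proves the lemma. ∎

Let $q=\varepsilon/324$. At each step, the actuators draw a Bernoulli$(q)$ flag $J[t]$ and fresh copies of $d,w',\xi$, all independent. They apply
$$e[t]=\begin{cases}d[t],&J[t]=0,\\ w'[t]+\xi[t],&J[t]=1.\end{cases}$$
They also compute $\hat y[t]=2w'[t]+\xi[t]$. Both $|y[t]|$ and $|\hat y[t]|$ are at most 11.

Define $\ell=q+(1-q)f/h$, with $0/0=0$, so that $q\le\ell\le K$. Bayes' rule gives $\Pr(J[t]=1\mid\mathcal G_t)=q/\ell(y[t])$. On a flagged step, $\hat y-y=w'-w$, which has conditional mean zero given $y$ by exchangeability. Consequently,
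$$E[J[t]\mid\mathcal G_t]=\frac q{\ell(y[t])},\qquad E[J[t]\hat y[t]\mid\mathcal G_t]=\frac{q\,y[t]}{\ell(y[t])}.\tag{5}$$

With $M=1000$, put
$$X[t]=\frac{J[t]\,\ell(r[t])}q\Big(M+2\langle r[t],r[t]-\hat y[t]\rangle\Big),\qquad Y(r)=|r|^2+M\log\ell(r).$$
The $y[t]$ are i.i.d. under every attack. Let $\mu=EY(y[1])$. The actuators raise the alarm if either of the following tests fails.

1) **Actuator Test 1:** $|r[t]|\le11$ for all $t$.

2) **Actuator Test 2:**
$$\frac1T\sum_{t=1}^T\big(X[t]-Y(r[t])\big)\le M-\mu+\frac D8 .$$

**Theorem 3.** *For every $P\in\mathcal P_n$, this defense is $D$-reliable whenever $T\ge CK\varepsilon^{-1}D^{-2}\log(1/\alpha)$. In particular,*
$$T_n(\varepsilon,D)\le\frac{C\log(1/\alpha)}{\varepsilon D^2}\Big(\frac{392}\varepsilon\Big)^{n/4}.$$

*Proof.* Call an event *unlikely* if its probability is at most $\exp(-cD^2qT/K)$.

Under Test 1, $|2\langle r,r-\hat y\rangle|\le484$, so $0\le X[t]\le\bar X:=2MK/q$. The variables $Y(y[t])$ lie in an interval of length $121+M\log(K/q)$, whose square is at most $CK/q$. By (H), a deviation of $\sum_tY(y[t])$ from $\mu T$ by more than $DT/16$ is unlikely in each direction.

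*False alarms.* The energy of the excitation is at most $\varepsilon T/2+81\sum_tJ[t]$. It exceeds $\varepsilon T$ only if $\sum_tJ[t]>2qT$, which is unlikely by (C).

Under honest reporting, the $X[t]$ are i.i.d., with mean $M$ by (5). By (C), it is unlikely that their sum exceeds $MT+DT/16$. Outside these unlikely events, (1) holds and both tests pass.

*Missed attacks.* Fix a time and omit its index. Let
$$\lambda=\frac{\ell(r)}{\ell(y)},\qquad b=2\langle r,v\rangle=|r|^2-|y|^2+|v|^2 .$$
By (5), $E[X\mid\mathcal G_t]=\lambda(M+b)$. Since $|r|\le11$ and $|v|\le22$, we have $|b|\le M/2$ and $b^2/M\le|v|^2/2$.

Set $\kappa=D/(32M)$. Apply $a\ge1+\log a$ with $a=(1-\kappa)\lambda(1+b/M)$. Then use $\log(1-\kappa)\ge-2\kappa$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives
$$
\begin{aligned}
(1-\kappa)E[X\mid\mathcal G_t]&\ge M-2M\kappa+M\log\lambda+b-b^2/M\\
&\ge M-\frac D{16}+Y(r)-Y(y)+\frac12|v|^2 .
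\end{aligned}\tag{6}
$$

Let $s=\kappa/\bar X$. Since $0\le X\le\bar X$,
$$\exp(-sX)\le1-sX+\tfrac12s^2X^2\le1-s(1-\kappa)X .$$
Successive conditioning therefore yields
$$E\exp\Big(s\sum_t\big((1-\kappa)E[X[t]\mid\mathcal G_t]-X[t]\big)\Big)\le1 .$$
By Markov's inequality, the sum in the exponent exceeds $DT/16$ with probability at most $\exp(-sDT/16)$. This event is unlikely.

Outside two unlikely events, summing (6) now gives
$$\sum_t\big(X[t]-Y(r[t])\big)\ge(M-\mu)T+\frac12\sum_t|v[t]|^2-\frac{3DT}{16}.$$
If Test 2 passes, it follows that $\sum_t|v[t]|^2\le5DT/8<DT$.

For the stated $T$, both error probabilities are thus at most $\alpha$. The bound on $T_n$ follows from (4). ∎

**Remark.** Fix $\alpha$ and suppose that $\varepsilon+D/4<1$. Theorems 2 and 3 give
$$\frac14\log\frac{1-D/4}\varepsilon\le\liminf_{n\to\infty}\frac{\log T_n}n\le\limsup_{n\to\infty}\frac{\log T_n}n\le\frac14\log\frac{392}\varepsilon .$$
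The coefficient $1/4$ is therefore exact as $\varepsilon\to0$.

**Remark.** The threshold cannot be seen in the asymptotic criterion of [1]. Run the above excitation forever. Its average power is less than $\varepsilon$. Honest sensors pass Test 1, and their average in Test 2 converges almost surely to $M-\mu$. By the proof and the Borel–Cantelli lemma, applied for each rational $D$, almost surely any reports with these two properties have zero distortion power. For bounded noise, then, the factor $\sqrt2$ is needed for speed of detection and not for eventual detection.

## VIII. Extension to Systems of Fixed Dimension

If a fixed law $P\in\mathcal P_n$ has a bounded density or an atom, then $K$ stays bounded as $\varepsilon\to0$. Theorem 3 then gives a delay $O(1/\varepsilon)$. We show that this rate cannot hold uniformly over noise laws, even for the scalar plants treated in [1].

In low dimension, a noise with many values has values close together, and the actuators can confuse them cheaply. Clusters make such confusions harmless, because the attack moves a whole cluster rigidly. A Sidon-type construction makes confusions between different clusters rare.

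**Theorem 4.** *Fix $n\ge1$ and $D\in(0,4)$. There is a constant $c_{n,D}>0$ such that, for all sufficiently small $\varepsilon$,*
$$T_n(\varepsilon,D)\ge c_{n,D}\,\varepsilon^{-1-n^2/(4n+8)} .$$

*Proof.* Choose an integer $L\ge2$ with $\Delta:=4L^2/(L+2)^2>D$. Let $k$ be a positive integer, to be chosen later, and let $s=\lceil k^{2/n}\rceil$. By Bertrand's postulate, there is a prime $p$ with
$$4s(L+1)k<p\le8s(L+1)k .$$
Identify $(\mathbb Z/p\mathbb Z)^n$ additively with the field $\mathbb F_{p^n}$.

*The noise values.* For $i\in\{Lk,\dots,(L+1)k-1\}^n$ and $j\in\{0,\dots,s-1\}^n$, put $\tau=2si+j$. Its coordinates lie in $(0,p/2)$. Thus the field element $\tau$ determines $(i,j)$, and a sum of two such elements is never zero.

Let $\phi(i,j)\in\{0,\dots,p-1\}^n$ represent the field element $\tau^2$. Define
$$a(\sigma,i,j)=4ps\,\sigma i+2pj+\phi(i,j),\qquad\sigma=\pm1 .$$
A cluster consists of the points with a given $(\sigma,i)$. We pair it with the cluster $(-\sigma,i)$, which is its translate by $-8ps\,\sigma i$.

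A difference of two points has the form
$$a'-a=4ps\,h+2p\,l+\psi,\tag{7}$$
where $h=\sigma'i'-\sigma i$, $\;l=j'-j\in(-s,s)^n$, and $\psi=\phi'-\phi\in(-p,p)^n$. The difference determines $\psi$ by reduction modulo $2p$. It then determines $l$ by reduction of $2sh+l$ modulo $2s$, and hence determines $h$. In particular, the $2(ks)^n$ points are distinct. In the field,
$$\psi=(\tau'-\tau)(\tau'+\tau).\tag{8}$$

*Counting confusions.* Use radius $1/3$, and fix $e\in\mathbb R^n$. At most one integer vector is within $1/3$ of $e$. So all pairs with $|a+e-a'|\le1/3$ share the same $h$, $l$ and $\psi$. For points in different clusters, $h\neq0$. Since $|2pl+\psi|_\infty\le2ps-1$, equation (7) then gives
$$|e|\ge2ps\,|h|_\infty .$$
There are two kinds of such pairs.

- If $\sigma'=\sigma$, then $\tau'-\tau=2s\sigma h+l$ is nonzero and is determined by $\sigma$. Equation (8) determines $\tau'+\tau$, and hence the pair, since $p$ is odd. There are at most two such pairs, and they require $|e|\ge2ps$.
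- If $\sigma'=-\sigma$, then $h=-\sigma(i+i')$ determines $\sigma$ and $i+i'$. Given $j$, the nonzero element $\tau'+\tau=2s(i+i')+2j+l$ is known, so (8) determines the pair. There are at most $s^n$ such pairs, and they require $|e|\ge2psk$.

Let $U=4psk\sqrt n$. Since $s^n\ge k^2$,
$$\beta(e)\le\frac1{(ks)^n}\frac{|e|^2}{(2ps)^2}+\frac1{2k^n}\frac{|e|^2}{(2psk)^2}\le\frac{8n}{k^n}\frac{|e|^2}{U^2}.\tag{9}$$

*Normalization.* Write a uniformly chosen point as $a=\sigma a_0+a_1$, where $a_0=4ps\,i$ and $a_1\in[0,2ps)^n$. Then $LU\le|a_0|\le(L+1)U$ and $|a_1-Ea_1|\le U$. The sign is independent of $(a_0,a_1)$, so
$$S^2:=E|a-Ea|^2=E|a_0|^2+E|a_1-Ea_1|^2 .$$
It follows that $LU\le S\le(L+2)U$ and $|a-Ea|\le(L+2)U\le2S$. Hence the law of $w=(a-Ea)/S$ belongs to $\mathcal P_n$.

For this law, the translations have squared length at least $\Delta$. By (9), the confusion bound in Lemma 1 holds with
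$$\rho=\frac1{3S},\qquad\delta=0,\qquad\eta=8n(L+2)^2k^{-n}.$$
The remaining hypothesis of that lemma is $9\varepsilon S^2\le1-D/\Delta$. Since $S\le C_{n,D}k^{2+4/n}$, it holds for
$$k=\big\lfloor c'_{n,D}\,\varepsilon^{-n/(4n+8)}\big\rfloor$$
with $c'_{n,D}$ small enough. This integer is positive for small $\varepsilon$. Lemma 1 now gives a delay of at least $k^n/(16n(L+2)^2\varepsilon)$, which proves the theorem. ∎

**Remark.** The exponents of $1/\varepsilon$ in Theorems 3 and 4 differ by $n/(2n+4)$, which is less than $1/2$ in every dimension. For scalar plants they are $5/4$ and $13/12$.

## IX. Conclusion

For perfectly observed plants with an input matrix of full row rank, and for noise in $\mathcal P_n$, the factor $\sqrt2$ of [1] is the least that allows every fixed distortion to be detected in a time independent of the dimension. The boundary between bounded and exponential worst-case delay is the line $\varepsilon+D/4=1$. Below it, the sensors can use the noise as a codebook. Detection remains possible at every positive power, but for small $\varepsilon$ it can take about $\varepsilon^{-n/4}$ steps.

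We have not determined the behavior on the boundary line, the exact exponential rate at a fixed $\varepsilon$, or the exact scalar exponent between $13/12$ and $5/4$.

## Addendum

**Notation.** We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Subscripts show any dependence on parameters.

**Concentration inequalities.**

- **(H)** *Azuma–Hoeffding.* A sum of at most $T$ martingale differences, each at most $L$ in absolute value, exceeds $a>0$ with probability at most $\exp(-a^2/(2TL^2))$.
- **(C)** *Chernoff.* A sum of independent $[0,L]$-valued variables with total mean $\nu$ exceeds $(1+a)\nu$, for $0<a\le1$, with probability at most $\exp(-a^2\nu/(3L))$.
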